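\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\V{{\mathbb V}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\<{\langle}
\def\>{\rangle}
\def\bG{{\mathbf G}}
\def\bH{{\mathbf H}}
\def\bn{{\mathbf n}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Two regressions characterize a bounded free pair]{Two regressions characterize a pair of bounded non-constant free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Regression characterizations in free probability start from special formulas for two conditional moments and arrive at special laws. We prove a uniqueness theorem in which the regressions are arbitrary. Let $\mathbb X$ and $\mathbb Y$ be bounded, self-adjoint, non-constant and free. Then the conditional moments of order $1$ and $2$ of $\mathbb X$ given $\mathbb X+\mathbb Y$, together with the null sets of the law of $\mathbb X+\mathbb Y$, determine the distributions of $\mathbb X$ and $\mathbb Y$. The same holds for orders $1$ and $-1$ if $\mathbb X$ is strictly positive, and for conditioning on $\mathbb X^{1/2}\mathbb Y\mathbb X^{1/2}$ if both variables are strictly positive. For sums whose regressions are smooth, non-degenerate and satisfy a monotonicity condition, the mean of $\mathbb Y$ can replace the null sets. The classical analogue of the main theorem is false.
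\end{abstract}
\maketitle

\section{Introduction}

Many characterizations of classical distributions have counterparts in free probability. The best studied ones descend from the Lukacs theorem \cite{Lukacs}, which singles out the Gamma law by independence of $X+Y$ and $X/(X+Y)$. Two conditional moments of $X$ given $X+Y$ are already enough for its conclusion. One can take the orders $1$ and $2$ (see \cite{LahaLukacs}) or the orders $1$ and $-1$ (see \cite{Wesol}).

For free $\X$ and $\Y$, Bo\.zejko and Bryc \cite{BoBr} showed that a linear conditional mean and a quadratic conditional variance of $\X$ given $\V=\X+\Y$ lead to the free Meixner laws (see also \cite{Ejsmont}). Szpojankowski \cite{Szp} proved that for positive variables the conditions
\begin{equation}\label{MP}
\varphi(\X|\V)=c\,\V,\qquad \varphi(\X^{-1}|\V)=d\,\V^{-1}
\end{equation}
lead to the Marchenko--Pastur law. Dual problems, in which one conditions on $\X^{1/2}\Y\X^{1/2}$, were solved in \cite{SzpWes}, and a common treatment by subordination was given in \cite{EFS}. In these papers the regressions are explicit rational functions of $\V$. This turns the assumptions into an algebraic equation for a transform, which is then solved. In the opposite direction, regressions for general laws are computed in the theory of free denoising \cite{BABP,FNS,CLS}.

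Here we ask why two regressions are enough, and whether this depends on the laws involved. It does not. Theorem \ref{main} says that \emph{every} pair of bounded, self-adjoint, non-constant free variables is characterized by two regressions. A regression is a function defined almost everywhere for the law of $\V$, so its null sets are part of the data, but the law of $\V$ is not. Atoms, singular parts and disconnected supports of $\X$ and $\Y$ are allowed. The theorem covers the orders $(1,2)$, and for strictly positive $\X$ also $(1,-1)$ and $(-1,-2)$. It applies to sums, and to products of strictly positive variables. At this point the analogy with classical probability breaks down: for independent variables even all conditional moments, together with the law of the sum, may fail to determine the summands (Remark \ref{classical}).

For sums we prove four further results.
\begin{itemize}
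\item If $\V$ has a bounded density, this density spans the kernel of an explicit linear singular integral operator. Among pairs with the same null sets it obeys a Lipschitz estimate with an absolute constant (Theorem \ref{linear}).
\item If smooth regressions with positive conditional variance are prescribed on an interval and satisfy a monotonicity condition, there is at most one solution for each value of $\varphi(\Y)$ (Theorem \ref{monotone}). The characterization by \eqref{MP} is a special case.
\item Any two functions which are holomorphic and close to the regressions of a semicircular pair on a large disc are the regressions of a free pair (Theorem \ref{existence}).
\item The conditional mean and variance, given as functions of the quantile of $\V$, determine both laws up to a shift of $\Y$ (Theorem \ref{quantile}).
\end{itemize}

We begin, as in \cite{EFS}, by eliminating the subordination function. This leaves one quadratic relation between three Cauchy transforms. The new observation is that their boundary values lie in a real vector space which depends only on the regressions, and on which the quadratic form is non-negative. Two solutions can then be compared by Liouville's theorem, in the spirit of the classical solution of one-matrix models \cite{BIPZ}.

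Section 2 collects the facts we need. Section 3 contains the main result, and Section 4 the four complements.

\section{Preliminaries}

We refer to \cite{NicaSpeicher} for the basic notions of free probability. Throughout, $(\mathcal A,\varphi)$ is a von Neumann algebra with a faithful normal tracial state, so all random variables are bounded. Strictly positive means positive and invertible. By a \emph{free pair} we mean free self-adjoint $\X,\Y\in\mathcal A$, neither of which is a multiple of the identity. Their distributions are $\mu$ and $\nu$. We consider two cases:
\begin{itemize}
\item the \emph{additive case}, $\V=\X+\Y$;
\item the \emph{multiplicative case}, $\V=\X^{1/2}\Y\X^{1/2}$ with $\X,\Y$ strictly positive.
\end{itemize}
The distribution of $\V$ is $\rho$, and $\varphi(\cdot|\V)$ is the conditional expectation onto the von Neumann algebra generated by $\V$. A prime always refers to a second free pair and never denotes a derivative.

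For a finite real measure $\theta$ with compact support let $G_\theta(z)=\int(z-t)^{-1}\theta(dt)$. The $r$-transform is defined near zero by $G_\mu(1/\zeta+r_\X(\zeta))=\zeta$, and $r_{\X+\Y}=r_\X+r_\Y$.

We use the subordination theorems of Voiculescu and Biane \cite{Voi,Biane}; see also \cite{BelBer}. In the additive case there are holomorphic maps $\omega_1,\omega_2$ of the upper half-plane $\C^+$ into itself such that
\begin{equation}\label{subadd}
\begin{gathered}
\varphi\left((z-\V)^{-1}\big|\X\right)=(\omega_1(z)-\X)^{-1},\\
G_\rho=G_\mu\circ\omega_1=G_\nu\circ\omega_2,\qquad \omega_1+\omega_2=z+1/G_\rho .
\end{gathered}
\end{equation}
For large $z$ and $\zeta=G_\rho(z)$ we have
\begin{equation}\label{omegainf}
\omega_1(z)=1/\zeta+r_\X(\zeta)=z-\varphi(\Y)+O(1/z).
\end{equation}
In the multiplicative case write $\hat\theta(dt)=t\,\theta(dt)$. After the substitution $z\mapsto1/z$ the subordination theorem gives holomorphic $\omega_1,\omega_2:\C^+\to\C^+$ with
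\begin{equation}\label{submul}
\begin{gathered}
\varphi\left(\V(z-\V)^{-1}\big|\X\right)=\X(\omega_1(z)-\X)^{-1},\\
G_{\hat\rho}=G_{\hat\mu}\circ\omega_1=G_{\hat\nu}\circ\omega_2,\qquad \omega_1\omega_2=z\left(1+1/G_{\hat\rho}\right).
\end{gathered}
\end{equation}

We also need standard facts on boundary values (see \cite{Garnett}). The non-tangential limit $G_\theta(v)$ from $\C^+$ exists for Lebesgue almost every $v\in\R$. Its real part is the principal value integral, and its imaginary part is $-\pi$ times the density of the absolutely continuous part of $\theta$. If $\theta$ has a density in $L^s$, $1<s<\infty$, then $G_\theta$ lies in the Hardy space $H^s(\C^+)$. By Privalov's theorem, a holomorphic function on $\C^+$ with non-tangential limit $0$ on a set of positive measure is zero. A function $D\in H^2(\C^+)$ satisfies
\begin{equation}\label{H2}
\|\Re D\|_{L^2(\R)}=\|\Im D\|_{L^2(\R)},\qquad D(z)=\frac1\pi\int\frac{\Im D(t)}{t-z}\,dt .
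\end{equation}
Finally, the reflection principle applies to a holomorphic $D$ on any open subset of $\R$ on which $D(\cdot+i\varepsilon)$ converges in $L^1_{loc}$ to a real function.

The next lemma goes back to Belinschi \cite{Bel08,Bel14}. We include a proof which covers both cases.

\begin{lemma}\label{bounded}
Let $Z$ be the set of points $x+y$ (in the multiplicative case, $xy$) such that $\mu(\{x\})+\nu(\{y\})\ge1$. Then $Z$ is finite, and on $\R\setminus Z$ the measure $\rho$ has a locally bounded density.
\end{lemma}
\begin{proof}
The set $Z$ is finite because neither $\mu$ nor $\nu$ is a point mass.

Let $\theta$ be a positive measure, and let $\xi_n\in\C^+$ satisfy $\xi_n\to x$ and $|G_\theta(\xi_n)|\to\infty$. For every $\varepsilon>0$ the Cauchy--Schwarz inequality gives
$$
|G_\theta(\xi_n)|\le O(1)+\theta([x-\varepsilon,x+\varepsilon])^{1/2}\Big(\int|\xi_n-t|^{-2}\theta(dt)\Big)^{1/2}.
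$$
The last integral equals $|G_\theta(\xi_n)|^2\,\Im(1/G_\theta(\xi_n))/\Im\xi_n$. Hence
\begin{equation}\label{atom}
\limsup_n\frac{\Im\xi_n}{\Im(1/G_\theta(\xi_n))}\le\theta(\{x\}).
\end{equation}

In the additive case suppose that $z_n\in\C^+$, $z_n\to v$ and $|G_\rho(z_n)|\to\infty$. Along a subsequence $\omega_1(z_n)\to x\in\operatorname{supp}\mu$ and $\omega_2(z_n)\to y\in\operatorname{supp}\nu$, with $x+y=v$. By \eqref{subadd} we have $\Im\omega_1+\Im\omega_2\ge\Im(1/G_\rho)$. So \eqref{atom} gives $\mu(\{x\})+\nu(\{y\})\ge1$.

In the multiplicative case use $G_{\hat\rho}$ instead. Now $xy=v$ and $x,y>0$. Taking arguments in the last identity of \eqref{submul} we get, along the subsequence,
$$
\Im\omega_1/x+\Im\omega_2/y\ge(1-o(1))\,\Im(1/G_{\hat\rho}).
$$
Then \eqref{atom} for $\hat\mu$ and $\hat\nu$ gives the same inequality.

Thus the Cauchy transform is bounded near each $v\notin Z$, and Stieltjes inversion ends the proof.
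\end{proof}

\section{Main Result}

To treat different orders at once we fix a \emph{weight} $w$, that is, a continuous function $w>0$ on an interval. We only consider variables $\X$ with spectrum in this interval. Define $M_0,M_1,M_2\in L^\infty(\rho)$ by
$$
M_j(\V)=\varphi\left(w(\X)\X^j\big|\V\right).
$$
Then $M_0$ is bounded away from zero and $M_1^2\le M_0M_2$. We call
$$
b=M_1/M_0,\qquad \sigma=\left(M_2/M_0-b^2\right)^{1/2}
$$
the \emph{regressions} of the pair. For $w=1$ they are the conditional mean and the conditional standard deviation of $\X$. For $w(x)=1/x$ on $(0,\infty)$ we have $M_1=1$, so knowing $b,\sigma$ is the same as knowing $\varphi(\X|\V)$ and $\varphi(\X^{-1}|\V)$ as functions of $\V$. In the same way $w(x)=x^{-2}$ corresponds to the orders $-1$ and $-2$.

\begin{theorem}\label{main}
Let $(\X,\Y)$ and $(\X',\Y')$ be free pairs, both in the additive or both in the multiplicative case, and fix a common weight. Assume that $\rho$ and $\rho'$ have the same null sets, and that
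$$
b=b',\qquad\sigma=\sigma'\qquad\rho\text{-almost everywhere}.
$$
Then $\mu=\mu'$ and $\nu=\nu'$.
\end{theorem}

We first study a single pair. Define measures $\eta$ and $\lambda$ by
$$
\eta=\frac{w\mu}{\int w\,d\mu},\quad\lambda=\frac{M_0\rho}{\int w\,d\mu}
\qquad\text{or}\qquad
\eta=\frac{w\hat\mu}{\int w\,d\hat\mu},\quad\lambda=\frac{M_0\hat\rho}{\int w\,d\hat\mu}
$$
in the additive and the multiplicative case respectively. Then $\eta$ is a probability measure, and $d\lambda/d\rho$ is bounded above and away from zero. Let $m$ be the mean of $\eta$. In the additive case $\lambda$ is a probability measure and $m=\int b\,d\lambda$. Let $p$ be the density of the absolutely continuous part of $\lambda$, and let $S=\{p>0\}$.

Put $\bn=(n_0,n_1,n_2)=(1,\,b,\,b^2+\sigma^2)$ and $\omega=\omega_1$. Multiply the first identity of \eqref{subadd} or \eqref{submul} by $w(\X)\X^j$ and apply $\varphi$. This gives
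\begin{equation}\label{Gj}
G_j(z):=\int\frac{n_j(t)}{z-t}\,\lambda(dt)=\int\frac{x^j}{\omega(z)-x}\,\eta(dx),\qquad j=0,1,2.
\end{equation}
We collect these functions in the vector
$$
\bG=\left(G_0,\ G_1+\tfrac12,\ G_2+m\right).
$$
On $\C^3$ consider the symmetric bilinear form and the quadratic form
$$
\<\bx,\by\>=x_1y_1-\tfrac12(x_0y_2+x_2y_0),\qquad Q(\bx)=\<\bx,\bx\>=x_1^2-x_0x_2 .
$$
Note that $Q(\bn)=-\sigma^2$. Define the real vector space
$$
W_v=\left\{\bx+it\,\bn(v):\ \bx\in\R^3,\ \<\bx,\bn(v)\>=0,\ t\in\R\right\}.
$$
It depends only on $b(v)$ and $\sigma(v)$. The condition $\<\bx,\bn\>=0$ means $x_2=2bx_1-(b^2+\sigma^2)x_0$. Therefore on $W_v$
\begin{equation}\label{positive}
Q(\bx+it\,\bn)=(x_1-bx_0)^2+\sigma^2x_0^2+\sigma^2t^2 .
\end{equation}
So $Q$ is real and non-negative on $W_v$, and it is positive definite there if $\sigma(v)>0$.

\begin{lemma}\label{key}
For every free pair the following hold.
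\begin{enumerate}
\item[(a)] $Q(\bG)=1/4$ on $\C^+$.
\item[(b)] For almost every $v\in S$ we have $\bG(v)\in W_v$ and $2\pi\sigma(v)p(v)\le1$.
\item[(c)] $\sigma$ vanishes at the atoms of $\lambda$, and $S\cap\{\sigma>0\}$ has positive Lebesgue measure.
\item[(d)] $\bG$ and $w$ determine $\mu$ and $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{Gj} we have $G_1=\omega G_0-1$ and $G_2=\omega G_1-m$. With $\beta=G_1/G_0=\omega-1/G_0$ this reads
\begin{equation}\label{param}
\bG=\frac1{\omega-\beta}\Big(1,\ \frac{\omega+\beta}2,\ \omega\beta\Big),
\end{equation}
and (a) follows.

(b) Almost everywhere on $S$ we have $\Im\bG=-\pi p\,\bn$. The imaginary part of (a) gives $p\,\<\Re\bG,\bn\>=0$, so $\bG(v)\in W_v$. Now (a) and \eqref{positive} give $\pi^2p^2\sigma^2\le1/4$.

(c) At an atom $v$ we have $i\varepsilon\,\bG(v+i\varepsilon)\to\lambda(\{v\})\,\bn(v)$ as $\varepsilon\downarrow0$. So (a) gives $Q(\bn(v))=0$, that is, $\sigma(v)=0$. By Lemma \ref{bounded}, $\lambda$ has no singular continuous part. Hence if $S\cap\{\sigma>0\}$ were a null set, we would have $\sigma(\V)=0$. By traciality,
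$$
\varphi\big((\X-b(\V))\,w(\X)\,(\X-b(\V))\big)=\int M_0\sigma^2\,d\rho=0 .
$$
Then $\X=b(\V)$ would commute with $\V$, and hence with $\Y$. This is impossible, since the centered variables satisfy $\varphi(\X_0\Y_0\X_0\Y_0)=0<\varphi(\X_0^2\Y_0^2)$.

(d) From $\bG$ we obtain $\omega=(G_1+1)/G_0$. This function is not constant, so $G_\eta\circ\omega=G_0$ determines $\eta$, and hence $\mu$. Next, $\omega$ and $\mu$ determine $\rho$ by \eqref{subadd} or \eqref{submul}. Finally $\mu$ and $\rho$ determine $\nu$ through the $r$-transform or the $S$-transform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On $\C\setminus\R$ consider the function
\begin{equation}\label{D}
D=Q(\bG-\bG')=\tfrac12-2\<\bG,\bG'\>.
\end{equation}
It satisfies $D(\bar z)=\overline{D(z)}$. It tends to $0$ at infinity, because $\bG-\bG'$ tends to $(0,0,m-m')$. We shall show that $D$ is entire.

The measures $\lambda$ and $\lambda'$ are equivalent. So they have the same atoms, and $S=S'$ up to a Lebesgue null set. For almost every $v\notin S$ both $\bG(v)$ and $\bG'(v)$ are real. For almost every $v\in S$ both lie in the same space $W_v$, where $Q^{1/2}$ is a seminorm. Therefore $D$ is real almost everywhere on $\R$, and
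\begin{equation}\label{Dbound}
0\le D(v)\le1\qquad\text{for almost every }v\in S.
\end{equation}
By Lemma \ref{bounded}, $\bG(\cdot+i\varepsilon)$ and $\bG'(\cdot+i\varepsilon)$ converge in $L^2_{loc}$ outside the finite set $Z\cup Z'$. Hence $D(\cdot+i\varepsilon)$ converges there in $L^1_{loc}$. By reflection $D$ is holomorphic on $\C\setminus(Z\cup Z')$.

Let $v\in Z\cup Z'$. Near $v$ we have $|D(z)|\le C|\Im z|^{-2}$. Averaging the subharmonic function $|D|^{1/4}$ over the disc with center $z$ and radius $|z-v|/2$ gives $D(z)=O(|z-v|^{-2})$. So $v$ is at worst a pole.

If every neighbourhood of $v$ meets $S$ in positive measure, then \eqref{Dbound} excludes a pole. Otherwise, near $v$ the measures $\lambda$ and $\lambda'$ are either both zero or both point masses at $v$. In the first case $D$ is holomorphic at $v$. In the second case
$$
\bG(z)=\frac{\lambda(\{v\})\,\bn(v)}{z-v}+\bH(z),\qquad \bG'(z)=\frac{\lambda'(\{v\})\,\bn(v)}{z-v}+\bH'(z),
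$$
with $\bH,\bH'$ holomorphic near $v$. Lemma \ref{key}(a) forces
$$
Q(\bn(v))=\<\bn(v),\bH(v)\>=\<\bn(v),\bH'(v)\>=0,
$$
so $D$ again has no pole at $v$.

By Liouville's theorem $D=0$. On $S\cap\{\sigma>0\}$ the form $Q$ is positive definite on $W_v$, so $\bG=\bG'$ almost everywhere on this set. It has positive measure by Lemma \ref{key}(c). Privalov's theorem gives $\bG=\bG'$ on $\C^+$, and Lemma \ref{key}(d) completes the proof.
\end{proof}

\begin{corollary}
Let $\X_1,\dots,\X_n\in\mathcal A$, $n\ge2$, be free, self-adjoint and non-constant, and let $\V$ be their sum. Suppose that the null sets of the law of $\V$ are given.
\begin{enumerate}
\item[(a)] The $n$ functions of $\V$ given by $\varphi(\X_1|\V),\dots,\varphi(\X_{n-1}|\V)$ and $\varphi(\X_1^2|\V)$ determine all $n$ distributions.
\item[(b)] If the $\X_i$ are identically distributed, their law is determined by the single regression of the sample variance $\frac1n\sum_i(\X_i-\V/n)^2$ on $\V$.
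\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{main} for $\X_1$ and $\V-\X_1$ determines $\rho$. The conditional means of all $\X_i$ are known, since they add up to $\V$. So we know the subordination function $\big(1+\varphi(\X_i(z-\V)^{-1})\big)/G_\rho(z)$ of each $\X_i$, and hence its law. In (b), symmetry gives $\varphi(\X_i|\V)=\V/n$, and the given regression equals $\varphi(\X_1^2|\V)-\V^2/n^2$.
\end{proof}

\begin{remark}
The conditional mean alone is not enough. Two free symmetric $\pm1$ variables, and two free centered semicircular variables of variance $1/2$, both have $\varphi(\X|\V)=\V/2$. In both cases $\rho$ is equivalent to Lebesgue measure on $[-2,2]$. The null sets cannot be omitted either, because \eqref{MP} is preserved by a common dilation of $\X$ and $\Y$.
\end{remark}

\begin{remark}\label{classical}
For bounded independent $X,Y$, multiplying both laws by $e^{sx}$ and normalizing changes neither the null sets of $X+Y$ nor the conditional law of $X$ given $X+Y$. So Theorem \ref{main} has no classical analogue.

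For variables with all moments the failure goes further, by a variant of Khinchin's example on cancellation in convolutions. Let $g>0$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. (Take a sum of squares of two suitable band-limited functions without common zeros.) Let $X$ and $Y$ have density $g$, and let $X'$ have density $g(x)(1+\frac12\cos3x)$. The convolution of $x^jg(x)\cos3x$ with $g$ vanishes for every $j\ge0$, since the Fourier transforms have disjoint supports. Thus $X+Y$ and $X'+Y$ have the same law, and all conditional moments of $X$ and $X'$ given the sum agree.
\end{remark}

\section{Further Results}

In this section $\V=\X+\Y$. We use the kernels
\begin{align*}
K(v,t)&=-2\<\bn(v),\bn(t)\>=\sigma^2(v)+\sigma^2(t)+(b(v)-b(t))^2,\\
k(v,t)&=\frac{K(v,t)}{v-t}-(b(v)-b(t)).
\end{align*}
Since $m=\int b\,d\lambda$, at almost every point $v$ at which $\bn$ is defined we have
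\begin{equation}\label{E}
E(v):=-2\<\bn(v),\Re\bG(v)\>=\mathrm{p.v.}\!\int k(v,t)\,\lambda(dt).
\end{equation}

We first show how to compute the law of $\V$ from the regressions. The laws of $\X$ and $\Y$ then follow as in Lemma \ref{key}(d). By Lemma \ref{bounded}, the assumption of a bounded density holds whenever $\mu(\{x\})+\nu(\{y\})<1$ for all $x,y$.

\begin{theorem}\label{linear}
Let $w=1$, let $(\X,\Y)$ be a free pair whose sum has a bounded density $p$, and let $S=\{p>0\}$.
\begin{enumerate}
\item[(a)] The solutions $h\in L^2(S)$ of
$$
\mathrm{p.v.}\!\int_S k(v,t)\,h(t)\,dt=0\qquad\text{for almost every }v\in S
$$
are exactly the multiples of $p$.
\item[(b)] Let the sum of a second free pair have a bounded density $p'$ with $\{p'>0\}=S$. Then
$$
\|\sigma p-\sigma'p'\|_{L^4(S)}\le\tfrac12\,\|\delta\|_{L^4(S)},\qquad \delta=\Big(\frac{(b-b')^2+(\sigma-\sigma')^2}{\sigma\sigma'}\Big)^{1/2},
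$$
where $\delta=\infty$ if $\sigma\sigma'=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $\lambda=\rho$, and $p$ is a solution by \eqref{E} and Lemma \ref{key}(b). It remains to show that a real solution $h$ with $\int h=0$ vanishes. Put
$$
\bH(z)=\int_S\frac{\bn(t)h(t)}{z-t}\,dt+\Big(0,\,0,\int_S b(t)h(t)\,dt\Big).
$$
The equation says that $\bH(v)\in W_v$ almost everywhere on $S$. Off $S$ the vector $\bH(v)$ is real. So $Q(\bH)$ has real boundary values, attained in $L^1_{loc}$, and it vanishes at infinity. Hence $Q(\bH)=0$. By \eqref{positive}, Lemma \ref{key}(c) and Privalov's theorem we get $\bH=0$, and so $h=0$.

(b) We may assume $\delta\in L^4(S)$. Fix a typical $v\in S$ and put $e=\bn/\sigma$, $e'=\bn'/\sigma'$. Then $Q(e)=Q(e')=-1$ and $-\<e,e'\>=1+\delta^2/2=\cosh\tau$ for some $\tau\ge0$. Choose a $Q$-orthonormal basis $f,g$ of $e^\perp\subset\R^3$ with $e'=e\cosh\tau+f\sinh\tau$. Put $f'=e\sinh\tau+f\cosh\tau$. By Lemma \ref{key},
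$$
\bG=xf+yg-ite,\qquad\bG'=x'f'+y'g-it'e',
$$
where $t=\pi\sigma p$ and $t'=\pi\sigma'p'$, and the real vectors $(x,y,t)$, $(x',y',t')$ have Euclidean length $1/2$. Let $\Delta\le1$ be their distance. The function \eqref{D} equals
$$
D=\Delta^2-\delta^2(xx'+tt')+2i(xt'-tx')\sinh\tau .
$$
We have $|xx'+tt'|\le1/4$, $|xt'-tx'|\le\min(\Delta/2,1/4)$ and $\sinh\tau\le\delta+\delta^2/2$. Thus on $S$
$$
\Delta^2\le|\Re D|+\delta^2/4,\qquad|\Im D|\le\delta\Delta+\delta^2/4,
$$
while $\Im D=0$ off $S$. The densities are bounded, so $D\in H^2(\C^+)$. Now \eqref{H2} gives
$$
\|\Delta\|_4^2\le\|\delta\|_4\|\Delta\|_4+\tfrac12\|\delta\|_4^2 .
$$
Hence $\|\Delta\|_4\le\frac{1+\sqrt3}2\|\delta\|_4\le\frac\pi2\|\delta\|_4$. Since $\pi|\sigma p-\sigma'p'|\le\Delta$, the claim follows.
\end{proof}

In the usual characterization problems the regressions are given by formulas and the spectrum of $\V$ is unknown. The next theorem treats this situation, for any weight.

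\begin{theorem}\label{monotone}
Let $I$ be an open interval and let $b,\sigma\in C^1(I)$ with $\sigma>0$. Assume that for each $t\in I$ the function $k(\cdot,t)$ is strictly decreasing on both components of $I\setminus\{t\}$. Consider the free pairs for which $\V$ has spectrum in $I$ and the regressions are restrictions of $b$ and $\sigma$. For each such pair the spectrum of $\V$ is an interval. Two such pairs with $\varphi(\Y)=\varphi(\Y')$ satisfy $\mu=\mu'$ and $\nu=\nu'$.
\end{theorem}
\begin{proof}
By Lemmas \ref{bounded} and \ref{key}, $\lambda$ is absolutely continuous and $p$ is bounded. Let $\Sigma$ be its support. For almost every $v\in I$ we have $\bG(v)=G_0(v)\bn(v)+\mathbf C(v)$, where
$$
\mathbf C(v)=\int\frac{\bn(t)-\bn(v)}{v-t}\,\lambda(dt)+\left(0,\tfrac12,m\right)
$$
is real and continuous on $I$. The expression $\<\bn,\bx\>^2-Q(\bn)Q(\bx)$ is unchanged when a multiple of $\bn$ is added to $\bx$. So $\<\bn,\bG\>^2$ agrees almost everywhere with the continuous function
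$$
\Psi=\<\bn,\mathbf C\>^2+\sigma^2Q(\mathbf C)-\sigma^2/4 .
$$
Almost everywhere on $S$ we have $\Psi=-\pi^2p^2\sigma^4$, so $\Psi\le0$ on $\Sigma$. It follows that $E=0$ almost everywhere on $\Sigma$, that is, $\bG(v)\in W_v$ there.

On $I\setminus\Sigma$ we have $\Psi=E^2/4\ge0$. Hence $E$ tends to $0$ at those endpoints of components of $I\setminus\Sigma$ which lie in $\Sigma$. By \eqref{E}, $E$ is strictly decreasing on each component. Therefore $\Sigma$ has no gaps, $E>0$ to the left of $\Sigma$, and $E<0$ to the right of $\Sigma$.

Now take two such pairs with $\varphi(\Y)=\varphi(\Y')$. The function \eqref{D} lies in $H^2(\C^+)$, and
$$
\Im D=-\pi\,(pE'+p'E),
$$
where the right side is read as $0$ outside $I$. From \eqref{param} and \eqref{omegainf} we get
$$
D=\frac{(\omega-\omega')(\beta-\beta')}{(\omega-\beta)(\omega'-\beta')}=O(z^{-3})\qquad(z\to\infty),
$$
because $\beta\to m$ and $\beta'\to m'$. By \eqref{H2}, for every real $v_0$
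$$
\int(v_0-v)\,(pE'+p'E)(v)\,dv=0 .
$$
Choose $v_0\in\Sigma\cap\Sigma'$ if these intervals meet, and $v_0$ between them otherwise. Then $(v_0-v)pE'\ge0$ and $(v_0-v)p'E\ge0$, so both functions vanish almost everywhere. Consequently $\Sigma=\Sigma'$ and $D=0$. Almost everywhere on $\Sigma$ we have $\bG-\bG'\in W_v$, so \eqref{positive} gives $\bG=\bG'$ there. Privalov's theorem and Lemma \ref{key}(d) finish the proof.
\end{proof}

To check the monotonicity it is convenient to write
\begin{equation}\label{split}
k(v,t)=\frac{2\sigma^2(t)}{v-t}+\left[\frac{\sigma^2(v)-\sigma^2(t)+(b(v)-b(t))^2}{v-t}-(b(v)-b(t))\right].
\end{equation}
It suffices that the bracket is non-increasing in $v$.

\begin{example}
Let $b$ be affine with slope $s$, and let $\sigma^2$ be a polynomial of degree at most $2$, positive on $I$, with coefficient $\gamma$ at $v^2$. The bracket in \eqref{split} has slope $\gamma-s(1-s)$. So Theorem \ref{monotone} applies when $\gamma\le s(1-s)$.

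In particular, suppose that a free pair with $\X$ strictly positive and $\Y$ positive satisfies \eqref{MP}. For $w(x)=1/x$ and $I=(0,\infty)$ we get $b(v)=v/d$ and $\sigma^2(v)=(cd-1)v^2/d^2$. Here $0<c<1$, and $cd>1$ by Lemma \ref{key}(c). The slope of the bracket is $(c-1)/d<0$, so there is at most one solution for each value of $\varphi(\Y)$. Put $\ell=(d-1)/(cd-1)$. By the free Lukacs property \cite{SzpLuk}, Marchenko--Pastur variables with rates $c\ell$ and $(1-c)\ell$ and any common scale satisfy \eqref{MP}. So they are the only solutions, which is the theorem of \cite{Szp}.
\end{example}

Near the semicircular case the two regressions can be prescribed independently of each other, and each choice yields a characterization.

\begin{theorem}\label{existence}
Let $w=1$ and $0<c<1$. There are $L,\varepsilon>0$ with the following property. Let $b$ and $\sigma^2$ be holomorphic for $|v|<2L$ and real for real $v$, and suppose that on this disc
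$$
|b(v)-cv|<\varepsilon,\qquad|\sigma^2(v)-c(1-c)|<\varepsilon .
$$
Then there is a free pair with $\varphi(\Y)=0$, $\|\X+\Y\|<L$ and regressions $b,\sigma$. It is unique in distribution.
\end{theorem}
\begin{proof}
We use the following theorem of Bercovici and Voiculescu \cite{BerVoi}. There are $a_0,\delta_0>0$ such that every function $r(\zeta)=\zeta+O(\zeta^2)$ which has real Taylor coefficients, is holomorphic for $|\zeta|<a_0$ and satisfies $|r(\zeta)-\zeta|<\delta_0$ there, is the $r$-transform of a compactly supported probability measure.

Let $a=2a_0/\sqrt{c(1-c)}$. Let $\mathcal H$ be the Banach algebra of bounded holomorphic functions on $|\zeta|<a$ with real Taylor coefficients. Put $Tf=(f-f(0))/\zeta$. For $r\in\mathcal H$ put $A_rf=rf+Tf$, as in the Toeplitz model of the $r$-transform (see \cite{Haagerup}). Let $\mathcal B=\{r\in\mathcal H:\|r-\zeta\|\le1\}$, and choose $L>\sup_{r\in\mathcal B}\|A_r\|$.

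For a free pair with $r_\X,r_\V\in\mathcal H$, induction on $n$ and \eqref{subadd}, \eqref{omegainf} give
$$
\varphi\left(\V^n(z-\V)^{-1}\right)=\zeta\,(A_{r_\V}^n1)(\zeta),\qquad
\varphi\left(\X^n(z-\V)^{-1}\right)=\zeta\,(A_{r_\X}^n1)(\zeta),
$$
where $z$ is large and $\zeta=G_\rho(z)$. In particular $\varphi(\V^n)=(A_{r_\V}^n1)(0)$. So if $r=r_\V\in\mathcal B$, then $\|\V\|<L$, and the pair has regressions $b,\sigma$ exactly when
\begin{equation}\label{system}
r_\X=b(A_r)1,\qquad r_\X^2+Tr_\X=(b^2+\sigma^2)(A_r)1 .
\end{equation}

Write $b(v)=cv+\psi_1(v)$ and $(b^2+\sigma^2)(v)=c^2v^2+c(1-c)+\psi_2(v)$, and put $u_j=\psi_j(A_r)1$. By the Cauchy estimates, the maps $r\mapsto u_j$ and their Lipschitz constants on $\mathcal B$ are $O(\varepsilon)$. The system \eqref{system}, together with the condition $r(0)=r_\X(0)$, is equivalent to $r_\X=cr+u_1$ and
$$
r=\zeta+\frac{u_1(0)}{1-c}+\frac{\zeta\,(u_2-Tu_1-2cru_1-u_1^2)}{c(1-c)} .
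$$
For small $\varepsilon$ the right side is a contraction of $\mathcal B$. Its fixed point satisfies $r=\zeta+O(\varepsilon)$. Thus $cr+u_1$ and $(1-c)r-u_1$ are within $O(\varepsilon)$ of $c\zeta$ and $(1-c)\zeta$. After centering and rescaling to variance one, the theorem of \cite{BerVoi} applies to both. Free variables with these $r$-transforms form the required pair.

On $I=(-L,L)$ the bracket in \eqref{split} has derivative $-c(1-c)+O(\varepsilon)$ in $v$. So uniqueness follows from Theorem \ref{monotone}.
\end{proof}

In Theorem \ref{main} one knows the values of $\V$ but not their probabilities. In our last result the roles are reversed. Its proof adapts the displacement convexity of logarithmic energy (see \cite{Blower}).

\begin{theorem}\label{quantile}
Let $w=1$, and let $q,q':(0,1)\to\R$ be the quantile functions of the sums of two free pairs. If $b\circ q=b'\circ q'$ and $\sigma\circ q=\sigma'\circ q'$ almost everywhere, then $\mu=\mu'$ and $\nu'$ is a translate of $\nu$.
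\end{theorem}
\begin{proof}
Lemma \ref{key}(a) is the identity
\begin{equation}\label{loop}
\iint\frac{f(v)-f(t)}{v-t}\,K(v,t)\,\rho(dv)\rho(dt)=2\int f\,(b-m)\,d\rho
\end{equation}
for $f(v)=(z-v)^{-1}$, with the derivative of $f$ on the diagonal. It extends to polynomials, and then to all $f\in C^1$.

The functions $\tilde K(s,t)=K(q(s),q(t))$ and $g(s)=2(b(q(s))-m)$ are the same for both pairs. Taking $f(v)=v$ in \eqref{loop} for the second pair gives $\int q'g=\iint\tilde K$. By Lemma \ref{key}(c), $\tilde K=0$ almost everywhere on $\{q(s)=q(t)\}$ and on $\{q'(s)=q'(t)\}$. So
$$
\kappa(s,t)=\frac{q'(s)-q'(t)}{q(s)-q(t)}
$$
lies in $(0,\infty)$ almost everywhere on $\{\tilde K>0\}$. The double integrals below are taken over this set.

Let $f\circ q$ be the classical conditional expectation of $q'$ given $q$ on $(0,1)$. We may take $f$ bounded and non-decreasing. Interpolate $f$ on increasing finite sets whose union is dense and contains its jumps. This shows that $f$ is a bounded pointwise limit of non-decreasing $C^1$ functions. Since $\tilde K$ and $g$ are functions of $q$, conditioning and Fatou's lemma in \eqref{loop} give
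$$
\iint\kappa\tilde K=\iint\frac{f(q(s))-f(q(t))}{q(s)-q(t)}\,\tilde K\le\int(f\circ q)\,g=\int q'g=\iint\tilde K .
$$
By symmetry $\iint\kappa^{-1}\tilde K\le\iint\tilde K$. Hence $\iint(\kappa+\kappa^{-1}-2)\tilde K\le0$, and $\kappa=1$ almost everywhere on $\{\tilde K>0\}$.

By Lemma \ref{key}(c), $\sigma(q(s))>0$ for $s$ in a set of positive measure. For such $s$ we have $\tilde K(s,t)>0$ for all $t$. Therefore $q'-q$ is constant. After a shift of $\Y'$ the two pairs have the same $\rho$, $b$ and $\sigma$, and Lemma \ref{key}(d) applies.
\end{proof}

\end{document}
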